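# Multidimensional Sorting: How Much Reallocation Is Unavoidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can earnings absorb an antisymmetric technological change so well that almost nothing is gained by reallocating workers? We show that they cannot when skills are log-concave and output is bilinear in the skills of a worker and of the job's initial holder. With standardized skills, the gain from reallocation is at least a universal constant times the squared Frobenius norm of the antisymmetric part of the technology, divided by the technology's operator norm. The constant is small, but it does not depend on the number of skills, their distribution, or the size of the change. For small changes around an equilibrium, the gain is thus at least a fraction $c/\kappa$ of the Gaussian gain, where $\kappa$ is the condition number of the complementarity matrix. Economies with many skills show that both bounds are sharp up to the constant. The proof uses the recent Kannan–Lovász–Simonovits theorem, and the result in turn implies that theorem.

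## 1 Introduction

Closed-form results on multidimensional sorting mostly assume normally distributed skills (Tinbergen, 1956; Lindenlaub, 2017). How much of the reallocation predicted by a Gaussian model survives under another distribution? Can a nonlinear earnings schedule absorb a technological change that would reallocate Gaussian workers, and does this become easier as the number of skills grows?

The theory of Boerma, Ottolini, and Tsyvinski (2025), henceforth BOT, makes these questions precise. They regress technological change on gradients. The fitted value is the change in marginal earnings, and the residual determines reallocation. With a bilinear technology and rotationally invariant skills, a Sylvester equation solves this regression: antisymmetric change rotates workers and leaves earnings alone. For other distributions a rotation generally does not clear the labor market, so part of the change passes into earnings. The regression determines this part for each economy, but does not say how large it can be. In an economy of specialists it can be nearly everything (Section 4.1).

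Our main result (Theorem 1) is that log-concavity rules this out, uniformly in the number of skills. Let skills be log-concave with identity covariance, and let the bilinear worker-worker technology have matrix $\Sigma$ with antisymmetric part $B$. Then reallocation raises output by at least $c|B|^2/(2\|\Sigma\|)$, where $c>0$ is universal. The change may be large, and no smoothness of equilibrium is required. For small changes, it follows that the Sylvester formula overstates the gain by at most a factor $\kappa/c$, where $\kappa$ is the ratio of the strongest to the weakest complementarity (Theorem 2).

The intuition is as follows. Group workers by their scores on a very noisy test. Within each group skills are strongly log-concave, which gives a bounded change of coordinates in which workers can circulate without altering the skill distribution. Circulation raises output only if workers travel around loops that enclose area. In high dimensions the loops could collapse onto line segments. The key step shows that the curvature created by the test prevents this collapse.

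The second main result (Theorem 4) shows that the bounds are sharp up to the constant when the number of skills is unrestricted. The extremal economies have composite skills, which are almost determined by many basic abilities. Even with equal complementarities, a share arbitrarily close to four fifths of an antisymmetric change can then pass into earnings. Moreover, reversing the sign of the complementarity in a composite skill can produce almost no gain from reallocation. Only the antisymmetric part of the technology guarantees a gain.

**Literature.** That Gaussian skills maximize the gain for a given covariance is the bound of Gelbrich (1990). Our contribution is a reverse inequality. In the terminology of Uscidda and Cuturi (2023), it bounds from below the Monge gap of a linear map. We know of no earlier such bound that is uniform over dimensions and log-concave distributions.

For a uniform distribution on a convex planar domain, the gradient regression of a rotation is Saint-Venant's torsion problem. Upper bounds by moments of inertia, and lower bounds from inscribed disks, are classical (Diaz and Weinstein, 1948; Pólya and Szegő, 1951). In high dimensions an inscribed ball can hold an exponentially small share of workers. Desvillettes and Villani (2002) use the same Neumann problem to measure the complementary quantity, the failure of rotational symmetry.

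Our tools come from high-dimensional convexity. The change of coordinates is the moment map (Cordero-Erausquin and Klartag, 2015; Klartag, 2014). We run on it the antisymmetric drift familiar from Hwang, Hwang-Ma, and Sheu (2005). We use the Hessian estimate of Chen and Klartag (2026), in the anisotropic form of Letwin (2026). Its usual form gives a lower bound of exactly zero for the quantity we need, and we obtain a positive bound from the curvature term that it discards.

Conditioning on a noisy test is the localization of Eldan (2013) and Lee and Vempala (2024). The Kannan–Lovász–Simonovits (KLS) conjecture was proved by Bizeul, Klartag, and Lehec (2026), Song and Zhang (2026), and Balasubramanian and Kasiviswanathan (2026). Composite skills adapt the suspension construction of Bizeul, Klartag, and Lehec. Milman (2026) reports examples of Bizeul with Poincaré constants approaching five, a number that reappears in Theorem 4.

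## 2 Model

We use the bilinear economy of Sections 5 and 6 of BOT, in which each job is labeled by the skills of its initial holder. We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

### 2.1 Environment

Skills $X\in\mathbb R^d$ have a density $f$ with finite second moments. Worker $\tilde x$ produces $\tilde x^\top\Sigma x$ in the job initially held by worker $x$. Write $\Sigma=S+B$, with $S$ symmetric and $B$ antisymmetric.

**Gain from Reallocation.** A rearrangement is a pair $(\tilde X,X)$ in which both vectors have density $f$. The gain from reallocation is
$$
\mathcal I_f(\Sigma)=\max_{(\tilde X,X)}\mathbb E[\tilde X^\top\Sigma X]-\mathbb E[X^\top\Sigma X].
$$
Let $\Delta=\tilde X-X$. Since $\mathbb E[\tilde X^\top S\tilde X]=\mathbb E[X^\top SX]$, a rearrangement gains
$$
\mathbb E[\Delta^\top\Sigma X]=\mathbb E[\Delta^\top BX]-\tfrac12\mathbb E[\Delta^\top S\Delta].\tag{1}
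$$
Translating skills does not affect the gain. A covariance matrix $\Gamma$ is removed by replacing $\Sigma$ with $\Gamma^{1/2}\Sigma\Gamma^{1/2}$. We may therefore take $f$ to be *isotropic*, with mean zero and identity covariance. In these units, $\kappa=\|\Sigma\|\,\|\Sigma^{-1}\|$.

**Gradient Regression.** If $\Sigma$ is symmetric and positive definite, the initial assignment is optimal by (1). For a technological change $\dot\Sigma$ with antisymmetric part $\dot B$, the residual of the gradient regression is
$$
\mathcal R_f=\inf_\varphi\;\mathbb E\big[(\dot\Sigma X-\nabla\varphi(X))^\top\Sigma^{-1}(\dot\Sigma X-\nabla\varphi(X))\big],\tag{2}
$$
where $\varphi$ ranges over functions with Lipschitz gradient. Under their smoothness assumptions, BOT show that the minimizer is the earnings change and that $\mathcal R_f/2$ is the second-order output gain. We need only one inequality, which holds in general.

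**Lemma 1.** *Small Technological Change.* If $\Sigma$ is symmetric and positive definite, then $\limsup_{t\downarrow0}t^{-2}\,\mathcal I_f(\Sigma+t\dot\Sigma)\le\mathcal R_f/2$.

### 2.2 Gaussian Benchmark

Let $\mathcal N$ denote the standard normal density.

**Lemma 2.** *Gaussian Skills Maximize the Gain.* Let $f$ be isotropic.

(i) Let $\Sigma$ be symmetric and positive definite, and let $\dot R$ solve the Sylvester equation $\Sigma\dot R+\dot R\Sigma=2\dot B$. Then
$$\mathcal R_f\le\mathcal R_{\mathcal N}=\operatorname{tr}(\dot R^\top\Sigma\dot R)\le\|\Sigma^{-1}\|\,|\dot B|^2.$$

(ii) For every $\Sigma$, we have $\mathcal I_f(\Sigma)\le\mathcal I_{\mathcal N}(\Sigma)=\operatorname{tr}(\Sigma^\top\Sigma)^{1/2}-\operatorname{tr}\Sigma$. If $\Sigma$ is invertible and $S\succeq0$, then $\mathcal I_{\mathcal N}(\Sigma)\le2\|\Sigma^{-1}\|\,|B|^2$.

The formulas are those of BOT and Gelbrich (1990). Both lemmas are proved in Appendix B.1.

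### 2.3 Assumptions

Our distributional assumption is that $f=e^{-V}$ is log-concave, meaning that $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex. This allows skewness, exponential tails, and uniform distributions on convex bodies.

Let $K$ be the smallest constant such that
$$
\operatorname{Var}F(X)\le K\,\mathbb E|\nabla F(X)|^2\tag{3}
$$
for every isotropic log-concave $X$, in every dimension, and every smooth square-integrable $F$. The KLS theorem states that $K$ is finite, and Milman (2026, Theorem 1) gives $K\le161$. The exponential distribution shows that $K\ge4$. Throughout,
$$c=(6K)^{-4}.$$

For intermediate steps, call a log-concave density *regular* if it equals $e^{-V}$ on a bounded open convex set and vanishes elsewhere, with $V$ smooth and convex on a neighborhood of the closure. The theorems do not assume regularity.

## 3 Unavoidable Reallocation

Section 3.1 states the main results, and Section 3.2 constructs the rearrangement behind them.

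### 3.1 Output Gains and Passthrough

**Theorem 1.** *Dimension-Free Gain from Reallocation.* For every $d$, every isotropic log-concave density $f$ on $\mathbb R^d$, and every nonzero matrix $\Sigma$ with antisymmetric part $B$,
$$
\mathcal I_f(\Sigma)\ge\frac c2\,\frac{|B|^2}{\|\Sigma\|}.
$$

The proof is in Appendix B.4. The theorem implies that the Gaussian benchmark has the right order of magnitude whenever complementarities are of comparable strength.

**Theorem 2.** *Accuracy of the Gaussian Benchmark.* Let $f$ be isotropic and log-concave.

(i) If $\Sigma$ is symmetric and positive definite, then for every $\dot\Sigma$,
$$\frac c\kappa\,\mathcal R_{\mathcal N}\le\mathcal R_f\le\mathcal R_{\mathcal N}.$$

(ii) If $\Sigma$ is invertible and $S\succeq0$, then
$$\frac c{4\kappa}\,\mathcal I_{\mathcal N}(\Sigma)\le\mathcal I_f(\Sigma)\le\mathcal I_{\mathcal N}(\Sigma).$$

To prove (i), apply Theorem 1 to $\Sigma+t\dot\Sigma$. Lemma 1 gives $\mathcal R_f\ge c|\dot B|^2/\|\Sigma\|$, and Lemma 2(i) completes the argument. Part (ii) combines Theorem 1 with Lemma 2(ii).

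**Passthrough into Earnings.** Consider a change that is antisymmetric in the sense of BOT, so that $\dot\Sigma=\Sigma\dot R$ with $\dot R\ne0$ antisymmetric. The total sum of squares in (2) is then $\mathcal R_{\mathcal N}$. The share explained by earnings is $1-\mathcal R_f/\mathcal R_{\mathcal N}$. It is zero for Gaussian skills and at most $1-c/\kappa$ for any log-concave skills.

**Rotations Are Not Nearly Optimal Transport Maps.** Let $O=S+B$ be orthogonal with $S\succeq0$, so that it rotates by at most a right angle. Then $|B|^2=\operatorname{tr}(I-S^2)\ge\operatorname{tr}(I-S)=\frac12|O-I|^2$. For isotropic log-concave $X$, Theorem 1 bounds the Wasserstein distance between the laws of $X$ and $OX$:
$$
W_2^2(X,OX)=\mathbb E|X-OX|^2-2\mathcal I_f(O)\le\Big(1-\frac c2\Big)\mathbb E|X-OX|^2 .
$$

### 3.2 Constructing the Reallocation

We first treat distributions with positive curvature.

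**Proposition 3.** *Reallocation with Strongly Log-Concave Skills.* Let $f=e^{-V}$ be regular, with covariance $\Gamma$ and $\nabla^2V\succeq sI$ for some $s>0$. If $B\neq0$, then
$$
\mathcal I_f(\Sigma)\ge\frac{s^2}{2\|\Sigma\|}\,\frac{[\operatorname{tr}(B^\top\Gamma B\Gamma)]^2}{\operatorname{tr}(B^\top\Gamma B)}.
$$

For isotropic skills this is Theorem 1 with $s^2$ in place of $c$. The proof, in Appendix B.2, does not use the KLS theorem.

The moment map represents centered skills as $X=\nabla\psi(\zeta)$, where $\zeta$ has density $e^{-\psi}$. Moving $\zeta$ with velocity $B\nabla\psi(\zeta)$ preserves its distribution, and hence clears the labor market. With $H=\nabla^2\psi$, output initially rises at the rate
$$
P=\mathbb E\operatorname{tr}(B^\top HBH).\tag{4}
$$
Although $\mathbb EH=\Gamma$, this alone does not keep $P$ away from zero. With two skills, for example, $P=|B|^2\,\mathbb E\det H$, and a random matrix of rank one can have mean $\Gamma$. The main step of the proof bounds $P$ from below.

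A general log-concave distribution need not have any curvature. We create it by giving each worker a test score $Y_s=\sqrt s\,X+Z$, where $Z$ is an independent standard normal vector. Conditional on the score, skills have curvature at least $s$. It remains to control the conditional covariance $\Gamma_s=\operatorname{Cov}(X\mid Y_s)$.

**Lemma 3.** *Heterogeneity within Groups.* Let $f$ be regular and isotropic, and let $B$ be antisymmetric. For some $s\ge1/(18K^2)$,
$$\mathbb E\operatorname{tr}(B^\top\Gamma_sB\Gamma_s)\ge\tfrac12|B|^2.$$

The proof is in Appendix B.3. Theorem 1 follows by reallocating only among workers with the same score.

## 4 Limits to Reallocation

This section shows that log-concavity cannot simply be dropped and that the bounds have the right order. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

### 4.1 Two-Dimensional Example

Let $f$ be the equal mixture of two centered normal densities with covariances $\operatorname{diag}(2-\varepsilon,\varepsilon)$ and $\operatorname{diag}(\varepsilon,2-\varepsilon)$. Skills are isotropic, but workers are specialists who differ from the average in essentially one skill. Take $\Sigma=I$, $\dot\Sigma=J$, and
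$$
\varphi(x)=x_1x_2\,\frac{x_1^2-x_2^2}{x_1^2+x_2^2}.
$$
This is Peano's function with unequal cross-derivatives at the origin. Its gradient is Lipschitz and equals $Jx$ on both axes. Hence $|Jx-\nabla\varphi(x)|\le C\min\{|x_1|,|x_2|\}$ for a constant $C$. It follows that $\mathcal R_f\le C^2\varepsilon$, while $\mathcal R_{\mathcal N}=2$. As $\varepsilon\to0$, a purely antisymmetric change passes fully into earnings.

### 4.2 Composite Skills

Write $\Sigma\oplus\sigma I_n$ for the block-diagonal technology that adds $n$ skills with complementarity $\sigma$. Let $\Lambda=\max\{4,K/2\}$.

**Theorem 4.** *Sharpness.* Let $\eta>0$.

(i) For every nonzero $k\times k$ matrix $\Sigma$ with antisymmetric part $B$, and every $\sigma\ge\|\Sigma\|$, there are $n$ and an isotropic log-concave $f$ on $\mathbb R^{k+n}$ such that
$$\mathcal I_f(\Sigma\oplus\sigma I_n)\le\frac{|B|^2}{6\sigma}+\eta.$$

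(ii) For every $\kappa\ge1$, there are $n$ and an isotropic log-concave $f$ on $\mathbb R^{2+n}$ such that, for $\Sigma=I_2\oplus\kappa I_n$ and $\dot\Sigma=J\oplus0$,
$$\frac{\mathcal R_f}{\mathcal R_{\mathcal N}}\le\frac1{1+\Lambda\kappa}+\eta.$$

The proof is in Appendix B.5. In these economies each original skill is nearly a nonlinear index of the added abilities, although it is uncorrelated with all of them. A replacement who differs in the index must also differ in the abilities. This creates mismatch that the covariance matrix does not reveal.

**Discussion.** By Theorem 1 and part (i), the worst-case gain under $\Sigma\oplus\sigma I_n$, over all $n$ and all isotropic log-concave $f$, is of order $|B|^2/\sigma$ whatever the symmetric part. Taking $\Sigma=J$ and $\sigma=\kappa$ shows that the order $1/\kappa$ in Theorem 2(ii) is sharp. Taking $\Sigma=-1$ and $\sigma=1$ shows that the assumption $S\succeq0$ cannot be omitted there. Under the technology $\operatorname{diag}(-1,1,\dots,1)$, a Gaussian economy gains $2$ by sorting negatively on the first skill, while a log-concave economy may gain almost nothing.

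By part (ii) and Lemma 1, any constant that is valid in Theorem 1 is at most $1/5$ and at most $2/(2+K)$. The construction does not use the finiteness of $K$. Theorem 1 with any positive constant therefore implies the KLS theorem.

## 5 Conclusion

With bilinear output and log-concave skills, earnings cannot absorb all of an antisymmetric technological change. A share of order at least $1/\kappa$ falls on reallocation, however many skills there are. Our constant establishes this uniformity but is too small for calibration. We leave open its best value, which lies between $(6K)^{-4}$ and $1/5$.

# Appendix

## A Mathematical Background

This appendix states the known results that we use in addition to (3).

### A.1 Moment Map

Let $f=e^{-V}$ be regular with mean zero. There is a smooth convex $\psi:\mathbb R^d\to\mathbb R$ such that $e^{-\psi}$ is a probability density and, if $\zeta\sim e^{-\psi}$, then $X=\nabla\psi(\zeta)\sim f$. The Hessian $H=\nabla^2\psi$ is positive definite, both $\nabla\psi$ and $H$ are bounded, and $\mathbb EH=\operatorname{Cov}(X)$. See Cordero-Erausquin and Klartag (2015) and Klartag (2014), or the summary in Letwin (2026, Lemmas 2.1–2.3).

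**Upper Bound.** If $\nabla^2V\succeq sI$, then
$$H\preceq s^{-1}I\tag{A.1}$$
(Klartag, 2014; Fathi, 2019). Indeed, with $L=\sup\|H\|$, the contraction theorem of Caffarelli (2000) makes $\nabla\psi$ Lipschitz with constant $\sqrt{L/s}$. Thus $L\le\sqrt{L/s}$.

**Fluctuations.** Suppose that $f$ is also isotropic. For a constant matrix $M\succeq0$, set $D=H-I$ and
$$
\mathcal E=\mathbb E\sum_{a,b}(H^{-1})_{ab}\operatorname{tr}(M\,\partial_aH\,M\,\partial_bH),\qquad
\mathcal V=\mathbb E\operatorname{tr}\big(HMHMH\,\nabla^2V(X)\big).
$$
Equations (2.11), (2.12), and (2.16) of Letwin (2026) show that both terms are finite and that
$$
\mathbb E\operatorname{tr}(MHMH)\ge2\mathcal E+\mathcal V,\qquad \mathcal E\ge\mathbb E\operatorname{tr}(MDMD).
$$
The case $M=I$ is Lemmas 3.3–3.5 of Chen and Klartag (2026). Since $\mathbb ED=0$, we have $\mathbb E\operatorname{tr}(MHMH)=\operatorname{tr}M^2+\mathbb E\operatorname{tr}(MDMD)$. Therefore
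$$
\mathbb E\operatorname{tr}(MDMD)+\mathcal V\le\operatorname{tr}M^2.\tag{A.2}
$$

### A.2 Gaussian Signals

For bounded $X$, the conditional covariance $\Gamma_s=\operatorname{Cov}(X\mid\sqrt sX+Z)$ satisfies
$$
\frac d{ds}\mathbb E\Gamma_s=-\mathbb E\Gamma_s^2.\tag{A.3}
$$
This is the expectation of the covariance equation of stochastic localization (Lee and Vempala, 2024).

## B Proofs

### B.1 Proof of Lemmas 1 and 2

**Lemma 1.** Let $\nabla\varphi$ be $L$-Lipschitz. Every rearrangement satisfies $\mathbb E\varphi(\tilde X)=\mathbb E\varphi(X)$, so $\mathbb E[\Delta^\top\nabla\varphi(X)]\le\frac L2\mathbb E|\Delta|^2$. By (1), its gain under $\Sigma+t\dot\Sigma$ is
$$
t\,\mathbb E[\Delta^\top\dot\Sigma X]-\tfrac12\mathbb E[\Delta^\top\Sigma\Delta]
\le t\,\mathbb E[\Delta^\top(\dot\Sigma X-\nabla\varphi(X))]-\tfrac12\big(1-tL\|\Sigma^{-1}\|\big)\mathbb E[\Delta^\top\Sigma\Delta].
$$
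For small $t$, maximizing pointwise over $\Delta$ bounds this by $t^2/(2-2tL\|\Sigma^{-1}\|)$ times the objective in (2). Divide by $t^2$, let $t\downarrow0$, and minimize over $\varphi$. ∎

**Lemma 2(i).** In an eigenbasis of $\Sigma$ with eigenvalues $\sigma_i$, we have $\dot R_{ij}=2\dot B_{ij}/(\sigma_i+\sigma_j)$. Hence $\dot R$ is antisymmetric and
$$
\operatorname{tr}(\dot R^\top\Sigma\dot R)=\sum_{i,j}\frac{2\dot B_{ij}^2}{\sigma_i+\sigma_j}\le\|\Sigma^{-1}\|\,|\dot B|^2.
$$
The matrix $\dot\Sigma-\Sigma\dot R$ is symmetric. A quadratic $\varphi$ therefore leaves the residual $\Sigma\dot RX$, which gives $\mathcal R_f\le\operatorname{tr}(\dot R^\top\Sigma\dot R)$. For Gaussian skills, rotational invariance makes $\dot RX$ orthogonal to all gradients, so this $\varphi$ is optimal.

**Lemma 2(ii).** Write $\Sigma=OQ$, with $O$ orthogonal and $Q=(\Sigma^\top\Sigma)^{1/2}$. Isotropy gives $\|\mathbb E\tilde XX^\top\|\le1$, so output is at most $\operatorname{tr}Q$. For Gaussian skills, $\tilde X=OX$ attains this value. If $\Sigma$ is invertible, then
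$$
\mathcal I_{\mathcal N}=\tfrac12\operatorname{tr}\big((O-I)^\top(O-I)Q\big)\ge\frac{|O-I|^2}{2\|\Sigma^{-1}\|}.
$$
If $S\succeq0$, then (1) gives $\mathcal I_{\mathcal N}\le|O-I|\,|B|$. Together these yield $\mathcal I_{\mathcal N}^2\le2\|\Sigma^{-1}\|\,|B|^2\,\mathcal I_{\mathcal N}$. ∎

### B.2 Proof of Proposition 3

Translate $f$ to have mean zero, and take $\psi$, $\zeta$, and $H$ from Appendix A.1. Define $P$ by (4).

**Step 1: A Feasible Rearrangement.** The vector field $B\nabla\psi$ is smooth, bounded, and Lipschitz, so it has a global flow $\Phi_u$. The flow preserves volume because $\operatorname{tr}(BH)=0$. It preserves $\psi$ because $\nabla\psi^\top B\nabla\psi=0$. Hence it preserves the law of $\zeta$.

Let $X_u=\nabla\psi(\Phi_u\zeta)$. Then $(X_u,X_0)$ is a rearrangement for every $u$. The velocity is
$$v_u=\frac{dX_u}{du}=H(\Phi_u\zeta)BX_u,$$
and the process $(X_u,v_u)$ is stationary and bounded.

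**Step 2: Its Output Gain.** We first show that
$$
\mathbb E[(BX_0)^\top HBX_0]=P.\tag{A.4}
$$
Let $e_i$ be a coordinate vector. The field $B^\top He_i=B^\top\nabla\partial_i\psi$ is divergence-free. Thus $F_i=(B\nabla\psi)_i\,B^\top He_i$ has divergence $e_i^\top BHB^\top He_i$. Both $F_i$ and its divergence are bounded, so integration by parts gives $\mathbb E[F_i^\top\nabla\psi]=\mathbb E[\nabla\cdot F_i]$. Summing over $i$ yields (A.4).

By (A.1), $H^2\preceq H/s$, so (A.4) implies $\mathbb E|v_0|^2\le P/s$.

Let $y(u)=\mathbb E[X_u^\top\Sigma X_0]$. Since $\mathbb E[X_u^\top SX_u]$ is constant, $\mathbb E[v_0^\top SX_0]=0$. Hence $y'(0)=P$ by (A.4). Stationarity gives $y'(u)=\mathbb E[v_0^\top\Sigma X_{-u}]$, and therefore
$$
y''(u)=-\mathbb E[v_0^\top\Sigma v_{-u}]\ge-\|\Sigma\|\,\mathbb E|v_0|^2\ge-\|\Sigma\|P/s.
$$
Taking $u=s/\|\Sigma\|$,
$$
\mathcal I_f(\Sigma)\ge y(u)-y(0)\ge\frac{sP}{2\|\Sigma\|}.\tag{A.5}
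$$

**Step 3: Comparison with the Curvature Term.** The vector $\Gamma^{-1/2}X_0$ has a regular isotropic density $e^{-\hat V}$ with $\nabla^2\hat V\succeq s\Gamma$. Its moment potential is $\psi(\Gamma^{-1/2}\,\cdot)+\frac12\log\det\Gamma$, whose Hessian at $\Gamma^{1/2}\zeta$ is $\hat H=\Gamma^{-1/2}H\Gamma^{-1/2}$. Set
$$
\hat B=\Gamma^{1/2}B\Gamma^{1/2},\qquad M=(\hat B^\top\hat B)^{1/2},\qquad D=\hat H-I.
$$
Since $\mathbb ED=0$,
$$
P=\mathbb E\operatorname{tr}(\hat B^\top\hat H\hat B\hat H)=\operatorname{tr}M^2+\mathbb E\operatorname{tr}(\hat B^\top D\hat BD).
$$
The matrix $\hat B$ is antisymmetric, so its polar factors commute. Thus $\hat B=M^{1/2}UM^{1/2}$ with $\|U\|\le1$. Writing $\tilde D=M^{1/2}DM^{1/2}$,
$$
\operatorname{tr}(\hat B^\top D\hat BD)=\operatorname{tr}(U^\top\tilde DU\tilde D)\ge-|\tilde D|^2=-\operatorname{tr}(MDMD).
$$
Now apply (A.2) to $e^{-\hat V}$. Since $\hat HM\hat HM\hat H\succeq0$,
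$$
P\ge\mathcal V\ge s\,\mathbb E\operatorname{tr}(\hat HM\hat HM\hat H\,\Gamma)=s\,\mathbb E|\hat H^{1/2}M\hat H\Gamma^{1/2}|^2.\tag{A.6}
$$

**Step 4: Bounding the Curvature Term.** The Frobenius inner product of $\hat H^{1/2}M\hat H\Gamma^{1/2}$ and $\hat H^{1/2}M\Gamma^{-1/2}$ is $\operatorname{tr}(M\hat HM\hat H)$. Its expectation is at least $\operatorname{tr}M^2=\operatorname{tr}(B^\top\Gamma B\Gamma)$. Moreover,
$$
\mathbb E|\hat H^{1/2}M\Gamma^{-1/2}|^2=\operatorname{tr}(M^2\Gamma^{-1})=\operatorname{tr}(B^\top\Gamma B).
$$
The Cauchy–Schwarz inequality and (A.6) give
$$
P\ge s\,\frac{[\operatorname{tr}(B^\top\Gamma B\Gamma)]^2}{\operatorname{tr}(B^\top\Gamma B)}.
$$
Substituting into (A.5) completes the proof. ∎

### B.3 Proof of Lemma 3

**Step 1: A Noisy Test Reveals Little.** We claim that, for every unit vector $\theta$,
$$
\operatorname{Var}\big(\mathbb E[\theta^\top X\mid Y_s]\big)\le s+2K^2s^2.\tag{A.7}
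$$
Split the conditional mean into its linear projection and a remainder:
$$
\mathbb E[\theta^\top X\mid Y_s]=\frac{\sqrt s}{1+s}\theta^\top Y_s+h(Y_s),\qquad \mathbb Eh=0,\quad\mathbb E[Y_sh]=0.
$$
The variance in (A.7) equals $s/(1+s)+\mathbb Eh^2$. With $b=\mathbb E[Xh(Y_s)]$, we have $\mathbb Eh^2=\theta^\top b\le|b|$.

The function $h$ has at most linear growth because $X$ is bounded. Define $F(x)=\mathbb Eh(\sqrt sx+Z)+s\,b^\top x$. Differentiating the Gaussian kernel gives
$$
\nabla F(x)=\sqrt s\,\mathbb E[Zh(\sqrt sx+Z)]+sb,\qquad
\nabla^2F(x)=s\,\mathbb E[(ZZ^\top-I)h(\sqrt sx+Z)].
$$
The condition $\mathbb E[Y_sh]=0$ says that $\mathbb E[Zh]=-\sqrt s\,b$. Hence $\mathbb E\nabla F(X)=0$. Since $\operatorname{Var}(Z^\top MZ)=2|M|^2$ for symmetric $M$, the Cauchy–Schwarz inequality gives $\mathbb E|\nabla^2F(X)|^2\le2s^2\,\mathbb Eh^2$.

Finally, $\mathbb E[XF(X)]=(1+s)b$. Use isotropy, and then apply (3) to $F$ and to its partial derivatives:
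$$
(\mathbb Eh^2)^2\le|b|^2\le\operatorname{Var}F\le K\,\mathbb E|\nabla F|^2\le K^2\,\mathbb E|\nabla^2F|^2\le2K^2s^2\,\mathbb Eh^2.
$$
Thus $\mathbb Eh^2\le2K^2s^2$, which proves (A.7).

**Step 2: Choosing the Precision.** Normalize $|B|=1$. Let $D_s=I-\Gamma_s$ and $m(s)=\mathbb E\operatorname{tr}(B^\top D_sB)$. The law of total variance and (A.7), applied to the columns of $B$, give
$$0\le m(s)\le s+2K^2s^2.$$
By (A.3), $m'(s)=\mathbb E|\Gamma_sB|^2$, so $\mathbb E|D_sB|^2=m'(s)+2m(s)-1$.

Antisymmetry of $B$ implies $|BD_s|=|D_sB|$. Therefore
$$
\operatorname{tr}(B^\top\Gamma_sB\Gamma_s)=1-2\operatorname{tr}(B^\top D_sB)+\operatorname{tr}(B^\top D_sBD_s)\ge1-2\operatorname{tr}(B^\top D_sB)-|D_sB|^2 .
$$
The right-hand side has expectation $1-q(s)$, where
$$q=2m+\mathbb E|D_sB|^2=4m+m'-1\ge0.$$
Set $T=1/(9K^2)$. Since $K\ge4$,
$$
\int_0^Tq(s)\,ds\le2T^2+\tfrac83K^2T^3+2K^2T^2\le\tfrac94K^2T^2=\tfrac T4 .
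$$
Hence $q(s)\le1/2$ for some $s\in[T/2,T]$. ∎

### B.4 Proof of Theorem 1

We may assume $B\ne0$. First let $f$ be regular, and take $s$ from Lemma 3. The density of $X$ given $Y_s=y$ is
$$f_y(x)\propto f(x)\exp\big(\sqrt s\,y^\top x-s|x|^2/2\big).$$
It is regular and has curvature at least $s$.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there are continuous $w$ and $v$ on the support of $f$ with $w(\tilde x)+v(x)\ge\tilde x^\top\Sigma x$ and
$$\mathcal I_f(\Sigma)=\mathbb E[w(X)+v(X)-X^\top\Sigma X].$$
The same pair is feasible in the dual problem for $f_y$. The conditional expectation of the integrand given $Y_s=y$ is therefore at least $\mathcal I_{f_y}(\Sigma)$. Proposition 3 and the Cauchy–Schwarz inequality give
$$
\mathcal I_f(\Sigma)\ge\frac{s^2}{2\|\Sigma\|}\,\mathbb E\frac{[\operatorname{tr}(B^\top\Gamma_sB\Gamma_s)]^2}{\operatorname{tr}(B^\top\Gamma_sB)}
\ge\frac{s^2}{2\|\Sigma\|}\,\frac{[\mathbb E\operatorname{tr}(B^\top\Gamma_sB\Gamma_s)]^2}{\mathbb E\operatorname{tr}(B^\top\Gamma_sB)}
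\ge\frac{s^2}4\,\frac{|B|^2}{2\|\Sigma\|}.
$$
The last step uses Lemma 3 and $\mathbb E\Gamma_s\preceq I$. Since $s^2/4\ge(6K)^{-4}$, the theorem holds for regular $f$.

For general $f$, convolve with a small Gaussian, restrict to a large ball, and restore isotropy. This yields regular isotropic densities $f_j$ that converge weakly to $f$. Along a subsequence, their optimal rearrangements converge weakly to a rearrangement of $f$. Second moments converge, so squared norms are uniformly integrable and outputs converge as well. Hence $\mathcal I_f(\Sigma)\ge\liminf_j\mathcal I_{f_j}(\Sigma)$. ∎

### B.5 Proof of Theorem 4

**Step 1: Basic Abilities.** Fix $0<\Lambda'<\Lambda$. We claim that there are an isotropic vector $A$ with density $e^{-V}$ and a function $g$ such that:

- $V(a)-\alpha|a|^2/2$ is convex for some $\alpha>0$;
- $g$ is the sum of an affine function and a smooth compactly supported function;
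- $\mathbb Eg(A)=0$, $\mathbb E[Ag(A)]=0$, $\mathbb Eg(A)^2=1$, and $\lambda:=\mathbb E|\nabla g(A)|^2<1/\Lambda'$.

It suffices to find an isotropic log-concave $A$ and a smooth $g$, orthogonal to affine functions, with $\Lambda'\,\mathbb E|\nabla g|^2<\mathbb Eg^2<\infty$. Given such a pair, cut off $g$ outside a large ball and multiply the density by a nearly constant Gaussian factor. Then subtract the affine projection of $g$, restore isotropy, and normalize. These operations change the ratio $\mathbb Eg^2/\mathbb E|\nabla g|^2$ arbitrarily little.

To approach the ratio $4$, let $A$ be a centered standard exponential variable, and let $g(a)$ be $e^{\theta a}$ minus its affine projection. As $\theta\uparrow1/2$, the projection stays bounded while $\mathbb Ee^{2\theta A}\to\infty$. The ratio therefore tends to $4$.

To approach $K/2$, take a distribution and a mean-zero $F$ whose ratio in (3) approaches $K$. On two independent copies, $g(a,a')=F(a)F(a')$ is orthogonal to affine functions and has half that ratio.

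**Step 2: Composite Skills.** Let $\mathbf A=(A_1,\dots,A_N)$ consist of independent copies of $A$. Let $\xi$ be independent of $\mathbf A$ with density $e^{-|\xi|}/2$. Set $L=\sup\|\nabla^2g\|$ and
$$
G(\mathbf A)=\frac1{\sqrt N}\sum_{i=1}^Ng(A_i),\qquad
\varepsilon=\frac L{\alpha\sqrt N},\qquad
\rho=\frac1{\sqrt{1+2\varepsilon^2}},\qquad
X=\rho\,(G+\varepsilon\xi).
$$
The vector $(X,\mathbf A)$ is isotropic. Up to a constant, its negative log-density is
$$
\sum_iV(a_i)+\frac{|x/\rho-G(\mathbf a)|}\varepsilon=\max_\pm\Big\{\sum_i\Big(V\mp\frac\alpha Lg\Big)(a_i)\pm\frac x{\rho\varepsilon}\Big\}.
$$
This is a maximum of convex functions, so $(X,\mathbf A)$ is log-concave.

We have $\mathbb E|\nabla G|^2=\lambda$ and $\|\nabla^2G\|\le L/\sqrt N$. As $N\to\infty$, $|\nabla G|^2\to\lambda$ in probability, $\mathbb E(X-G)^2\to0$, and $\mathbb EG^4$ stays bounded.

Let $f$ be the joint density of $k$ independent copies $(X_j,\mathbf A^j)$, with $X_1,\dots,X_k$ listed first.

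**Step 3: Proof of (i).** Fix $\lambda'\in(\lambda,1)$. We claim that, uniformly over rearrangements of $f$,
$$
\mathbb E(\tilde X_j-X_j)^2\le\lambda'\,\mathbb E|\tilde{\mathbf A}^j-\mathbf A^j|^2+o(1)\qquad\text{as }N\to\infty.\tag{A.8}
$$
Drop the index $j$. Let $r=|\tilde{\mathbf A}-\mathbf A|$, $\tilde G=G(\tilde{\mathbf A})$, and $\beta=(\sqrt{\lambda'}-\sqrt\lambda)/2$. Taylor's theorem gives
$$
|\tilde G-G|\le\Big(|\nabla G(\mathbf A)|+\frac{Lr}{2\sqrt N}\Big)r.
$$
On the event $(\tilde G-G)^2>\lambda'r^2$, either $|\nabla G(\mathbf A)|>\sqrt\lambda+\beta$ or $r>2\beta\sqrt N/L$. In the second case, $(\tilde G-G)^2>4\lambda'\beta^2N/L^2$. The law of large numbers and Markov's inequality show that this event has probability $o(1)$, uniformly over rearrangements. Fourth moments are bounded, so it contributes $o(1)$ to $\mathbb E(\tilde G-G)^2$. Since $\mathbb E(X-G)^2\to0$, (A.8) follows.

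Let $\Delta=(\tilde X_j-X_j)_{j\le k}$. By (1), (A.8), and $S\succeq-\sigma I$, any rearrangement gains at most
$$
|B|\sqrt{\mathbb E|\Delta|^2}-\frac\sigma2\Big(\frac1{\lambda'}-1\Big)\mathbb E|\Delta|^2+o(1)\le\frac{|B|^2}{2\sigma(1/\lambda'-1)}+o(1).
$$
By Step 1, we can choose $1/\lambda'$ above any number smaller than $4$. Taking $N$ large proves (i).

**Step 4: Proof of (ii).** Take $k=2$ and consider the earnings change
$$
\varphi=\omega\big(x_2G(\mathbf a^1)-x_1G(\mathbf a^2)\big),\qquad\omega=\frac\kappa{\kappa+\lambda}.
$$
It is smooth, and both $\varphi$ and $\nabla\varphi$ are square-integrable. Compactly supported cutoffs of $\varphi$ are admissible in (2), and their objective values converge to that of $\varphi$. Its residual is
$$
\big(-x_2+\omega G(\mathbf a^2),\;\;x_1-\omega G(\mathbf a^1),\;\;-\omega x_2\nabla G(\mathbf a^1),\;\;\omega x_1\nabla G(\mathbf a^2)\big).
$$
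By independence of the two copies, as $N\to\infty$,
$$
\mathcal R_f\le2\,\mathbb E(X-\omega G)^2+\frac{2\omega^2\lambda}\kappa\;\longrightarrow\;2(1-\omega)^2+\frac{2\omega^2\lambda}\kappa=\frac2{1+\kappa/\lambda}.
$$
Since $\mathcal R_{\mathcal N}=2$ and $1/\lambda>\Lambda'$, letting $\Lambda'\uparrow\Lambda$ proves (ii). ∎
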